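# Lowness Relative to Every Oracle Is Characterized by Nondeterministic Circuits and Their Learnability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sets with small or learnable descriptions are known to have lowness properties for the polynomial-time hierarchy. We prove the converse for lowness that holds relative to every oracle. A set is extended low relative to every oracle if and only if it belongs to NP/poly ∩ coNP/poly. It is in the first level relative to every oracle if and only if nondeterministic circuits for the set and its complement can be learned in deterministic polynomial time, from membership queries and an NP oracle. The second level corresponds in the same way to nondeterministic learners. This form of the extended low hierarchy has exactly three levels. The main characterization extends to $\Sigma_j^p/\mathrm{poly}\cap\Pi_j^p/\mathrm{poly}$ for every $j\ge1$. All results are unconditional. The main tool is a switching argument in which the live variables are hidden by computational hardness.

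## 1. Introduction

This paper determines which sets are low for the polynomial-time hierarchy in all relativized worlds. A set $A$ is *low* if it adds no power to some level of the hierarchy, that is, if $\Sigma_k^A=\Sigma_k$ for some $k$ [20]. For sets that may lie outside the hierarchy, the corresponding notion is *extended lowness* [2]: $A$ is in the class $EL_k$ if
$$\Sigma_k^A\subseteq\Sigma_{k-1}^{A\oplus SAT}.$$
Lowness is a standard way to show that a set carries little usable information. For instance, a low set is not NP-complete unless the hierarchy collapses.

Many sufficient conditions are known. Sets with polynomial-size circuits are in the third level [2, 12]. Köbler [13] sharpened this to match the lower bounds of [1]. Yap's argument [24] applies to sets that, like their complements, have small nondeterministic circuits. Graph isomorphism is in the second level [21]. Balcázar, Buhrman, and Hermo [3] found a connection with Computational Learning. They learned circuit expressions of logarithmic time-bounded Kolmogorov complexity from membership queries and an NP oracle, by an algorithm that also places the target sets in $EL_1$.

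In all these cases the low set and its complement have small nondeterministic circuits. We ask whether this is necessary, and whether lowness at the first level always comes from a learning algorithm. For plain extended lowness the answer is negative. An EXPSPACE-complete set is in $EL_1$ only because it can answer all NP questions about itself. Moreover, the extended low hierarchy is infinite [22]. However, the theorems just listed all remain true when an arbitrary oracle $X$ is given to both sides, with the hypothesis on $A$ unchanged. We call this form of lowness *robust*.

Our main result is that a set is robustly extended low, at any level, if and only if it is in NP/poly ∩ coNP/poly. Thus every set is either in the third level relative to all oracles, or in no level relative to a comeager class of oracles. In particular, a set in NP is low relative to every oracle exactly when it is in coNP/poly. Any relativizing proof that a set is low therefore yields polynomial-size nondeterministic circuits for the set and its complement.

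We also identify the two lower levels. The first consists exactly of the sets for which such circuits can be learned in deterministic polynomial time from membership queries and an NP oracle. So the route from learning to lowness taken in [3] can be reversed. The second level consists of the sets for which a nondeterministic learner succeeds.

The main result extends to the whole nonuniform hierarchy. For $A$ in the polynomial-time hierarchy and $j\geq1$, we prove that $A\in\Sigma_j/\mathrm{poly}\cap\Pi_j/\mathrm{poly}$ if and only if, for some $k$, the inclusion $\Sigma_k^{A\oplus X}\subseteq\Sigma_{k+j-1}^X$ holds for all $X$. In Recursion Theory, the join theorems of Posner and Robinson [16] and of Shore and Slaman [23] imply that the same condition on the arithmetical hierarchy defines $\Sigma^0_j\cap\Pi^0_j$. Our theorem is the polynomial-time counterpart of that consequence.

The difficulty is to extract one quantifier from a simulation that has arbitrarily many. Switching lemmas [8] remove quantifiers when the live variables are chosen at random, independently of the circuit. Here they are marked by membership in $A$, which the simulating machine can test. We show that hardness against nondeterministic circuits nevertheless hides them from the innermost quantifier. This needs exponentially small error probabilities, whereas hardness supplies only inverse-polynomial ones, and only in one direction.

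We know of no earlier converse of this kind. The closest results in method are those of Fortnow and Santhanam [7] and Drucker [6], who obtain nondeterministic circuits from instance compression by hiding one instance among many. Their arguments concern compression algorithms and do not cover further alternations. Hirahara [9] quantified over all oracles to characterize a different property, the removal of short advice.

Finally, we return to Kolmogorov-easy sets. Those of logarithmic complexity are all in the first robust level, while complexity $O(\log^2 n)$ already separates the three levels.

## 2. Preliminaries

### Complexity Theory

Sets consist of binary words, $A^{=n}$ is the set of words of length $n$ in $A$, and $\oplus$ is the marked union. We omit the superscript $p$ from the classes of the polynomial-time hierarchy PH, and put $\Sigma_0=\mathrm P$. A $\Sigma_j$-circuit is a boolean circuit with ordinary inputs and $j$ alternating blocks of quantified inputs, the first one existential. For $j=1$ it is a nondeterministic circuit. The sets having such circuits of polynomial size form $\Sigma_j/\mathrm{poly}$.

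Let $K_j^X$ be the set of true sentences
$$\exists v_1\forall v_2\cdots Q v_j\ C^X(v_1,\dots,v_j),$$
where $C$ is a circuit with oracle gates. A sentence of length $m$ has at most $m$ gates and at most $m$ quantified bits. The set $K_j^X$ is complete for $\Sigma_j^X$, by reductions that do not depend on $X$. We write $SAT^X=K_1^X$ and $SAT=SAT^\emptyset$. The inclusion we study is
$$\Sigma_k^{A\oplus X}\subseteq\Sigma_{k-1}^{A\oplus K_j^X}.\tag{1}$$
It is unaffected by complementing $A$. If it holds for $k$, it holds for $k+1$: complement both sides and add an existential quantifier.

**Definition 1.** $A\in EL_k^X$ if (1) holds with $j=1$. The $k$-th *robust* level is $REL_k=\bigcap_X EL_k^X$.

The machines that witness (1) may depend on $X$. A standard category argument, as in [5], removes this dependence. A *$\Sigma_k$-test* is a $\Sigma_k$ machine with oracle $A\oplus X$ that, on input $0^n$, queries $X$ only on words of length at least $n$. All machines have polynomial clocks.

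**Lemma 2.** *Suppose that (1) holds for a nonmeager class of oracles $X$, and let $U$ be a $\Sigma_k$-test. There are a $\Sigma_{k-1}$ machine $V$ and a number $n_0$ such that*
$$V^{A\oplus K_j^X}(0^n)=U^{A\oplus X}(0^n)$$
*for all $X$ and all $n\ge n_0$.*

*Proof.* For each $V$, the oracles $X$ for which $V$ and $U$ agree on all inputs form a closed class. These countably many classes cover a nonmeager class, so one of them has an interior point. It therefore contains all oracles that agree with some finite set $X_0$ below some length $n_0$. Modify the corresponding $V$ so that, in its queries to $K_j^X$, oracle gates of length less than $n_0$ are replaced by tables for $X_0$. On $0^n$ with $n\ge n_0$, the test does not inspect those lengths. □

### Bounded Learning

As in [3], the learner receives a length and may ask membership queries about the target. Its hypotheses will be nondeterministic. This is the natural choice here, since every set in NP ∩ coNP is in $REL_1$.

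**Definition 3.** A *presentation* of $A$ at length $n$ is a pair of nondeterministic circuits accepting, respectively, $A^{=n}$ and $\{0,1\}^n\setminus A$.

The set $A$ is *learnable* if a deterministic polynomial-time machine with oracle $A\oplus SAT$ outputs such a presentation on input $0^n$.

It is *teachable* if a nondeterministic polynomial-time machine with this oracle has an accepting path on every $0^n$, and every accepting path outputs such a presentation.

In the second case the guesses can be regarded as hints from a teacher who need not be trusted. Running either machine on $0^0,\dots,0^n$ identifies the target up to length $n$.

A set is in Full-P/$O(f)$ if it can be decided in polynomial time with advice, where one advice word of length $O(f(n))$ serves all inputs of length at most $n$. For logarithmic $f$ this class is called Full-P/log.

**Theorem 4.** [3] *The sets with polynomial-size circuit expressions of logarithmic polynomial-time-bounded Kolmogorov complexity are those in* Full-P/log. *For each of them, such expressions can be found in polynomial time with membership queries and an NP oracle.*

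Circuit expressions can be evaluated in polynomial time, so these sets are learnable in our sense.

### Boolean Functions

Let $F$ be a boolean function and $b$ an input. A *certificate* at $b$ is a set of coordinates whose values in $b$ force the value $F(b)$. A set of coordinates is a *sensitive block* at $b$ if flipping all of them changes $F$. The *block sensitivity* of $F$ is the largest number of disjoint sensitive blocks at any input.

A $p$-restriction leaves each variable free with probability $p$ and otherwise fixes it to a uniform bit, independently. For events $E,E'$ in a product space, $E\,\square\,E'$ is the set of points at which $E$ and $E'$ are forced by disjoint sets of coordinates. We use the following published results. Circuits of bounded depth have unbounded fan-in.

**Theorem 5.**

a/ [8, 14] *There is a constant $c$ such that a circuit of depth $d$ and size $S$, after a $(cr)^{-d}$-restriction, has a decision tree of depth at most $r$, except with probability at most $S2^{-r}$.*

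b/ [4] *A function with a decision tree of depth $r$ has block sensitivity at most $r$. A function of block sensitivity at most $r$ has a decision tree of depth at most $r^3$.*

c/ [18] *In a finite product probability space, $\Pr[E\,\square\,E']\le\Pr[E]\Pr[E']$.*

d/ [19] *For each fixed $d\ge2$ there are monotone read-once formulas $\mathrm{Sipser}_d$ with the following properties. They have $d$ alternating layers, with equal fan-in within each layer. The bottom gates are ANDs of fan-in at most $\log M$, where $M$ is the number of variables. The available values of $M$ are unbounded, and consecutive ones have bounded ratio. Every circuit of depth $d-1$ and size at most $2^{M^{1/(6(d-1))}}$ agrees with $\mathrm{Sipser}_d$ on at most a fraction $1/2+o(1)$ of the inputs.*

## 3. Learning from lowness

We begin with the first two levels, where a learner can be read off from the simulating machine. In the constructions of this section, $X$ ranges over subsets of $\{0,1\}^n$. We call $X$ *negative* if $X\cap A=\emptyset$.

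A partial function $\pi$ from $\{0,1\}^n$ to $\{0,1\}$ *supports* a query to $SAT^X$ if the query has a satisfying assignment whose evaluation takes all its oracle answers at length $n$ from $\pi$. The query is then true for every $X$ that agrees with $\pi$. If a query of length $m$ is true for $X$, it is supported by the restriction of $X$ to at most $m$ words.

**Theorem 6.** *$A\in REL_1$ if and only if $A$ is learnable.*

*Proof.* Suppose that $A$ is learnable, and consider an $\mathrm{NP}^{A\oplus X}$ computation. Learn presentations for all lengths that it can query. Replace each query to $A$ by a guess of the answer and of a witness for the corresponding circuit. The computation becomes a single query to $SAT^X$.

Now let $A\in REL_1$. Taking $X=\emptyset$ shows that the learner can answer $\mathrm{NP}^A$ questions. By Lemma 2 there is a deterministic machine $V$, with oracle $A\oplus SAT^X$, that for large $n$ rejects $0^n$ exactly when $X$ is negative.

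The learner simulates $V$ on $0^n$ without choosing $X$. It answers queries to $A$ truthfully. It keeps lists $Q_1$ and $Q_0$ of the $SAT^X$ queries that it has answered "yes" and "no". A new query $q$ is answered "yes" if and only if some $\pi$ with $\pi^{-1}(1)\cap A=\emptyset$ supports all of $Q_1\cup\{q\}$. This is an $\mathrm{NP}^A$ question. When $V$ halts, the learner uses prefix search to find such a $\pi$, of polynomial size, that supports the final list $Q_1$. Put $X_\pi=\pi^{-1}(1)$.

Every negative $X$ that agrees with $\pi$ makes all of $Q_1$ true. It also makes every $q\in Q_0$ false, since otherwise $q$ would have been answered "yes". In particular, the simulated run is the real run for $X_\pi$, so it rejects. We claim that, for $z\in\{0,1\}^n$ outside the domain of $\pi$,
$$z\in A\iff\text{some }q\in Q_0\text{ is true relative to }X_\pi\cup\{z\}.$$
If $z\notin A$, then $X_\pi\cup\{z\}$ is negative and agrees with $\pi$, so all of $Q_0$ is false. If $z\in A$, then $V$ accepts for this oracle, so some answer differs from the simulated one. The queries in $Q_1$ are still supported, so one in $Q_0$ is true.

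The right-hand side is a nondeterministic circuit in $z$. The words in the domain of $\pi$ are classified by membership queries and put in a table. This gives a circuit for $A^{=n}$, and the same argument applies to the complement of $A$. □

A nondeterministic simulation has no single run to follow. We combine several runs instead, using a biased form of the coding argument of Paturi, Pudlák, and Zane [15].

**Theorem 7.** *$A\in REL_2$ if and only if $A$ is teachable.*

*Proof.* If $A$ is teachable, we simulate a $\Sigma_2^{A\oplus X}$ computation by generating presentations and guessing the first quantified block. As before, one query to $SAT^X$ decides the rest.

Let $A\in REL_2$. Lemma 2 gives a nondeterministic machine $V$, with oracle $A\oplus SAT^X$ and polynomial time bound $m$, that for large $n$ accepts $0^n$ exactly when $X$ is negative.

A *record* $\rho$ is an accepting path of $V$, with correct answers from $A$ and arbitrary answers from $SAT^X$, together with a partial function $\pi$ and assignments showing that $\pi$ supports all the queries answered "yes". We keep in $\pi$ only the words that these assignments use. Records can then be encoded with $h$ bits, for a polynomial $h$, and recognized in $\mathrm P^A$.

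The *region* of $\rho$ consists of the sets $X$ that agree with $\pi$ and make false all the queries answered "no". It is defined by a CNF of width at most $m$ in the variables "$z\in X$". The union of all regions is exactly the class of negative sets. Define
$$C_{\rho,X}=\{z\in\{0,1\}^n : X\cup\{z\}\text{ is not in the region of }\rho\}.$$
This set contains $A^{=n}$. A nondeterministic circuit for it can be built from $\rho$ and a list of $X$.

Put $t=2m(h+2)$. We claim that for every $E\subseteq\{0,1\}^n\setminus A$ there are $\rho$ and $X$, with $|X|\le 2t$, such that $C_{\rho,X}$ contains at most half of $E$.

If $|E|\le t$, take $X=E$ and a record whose region contains it. Otherwise, let $\mu$ be the distribution that puts each word of $E$ into $X$ independently with probability $p=t/|E|$. Fix $\rho$. Call $X\subseteq E$ *fragile* if it lies in the region of $\rho$ and $C_{\rho,X}$ contains more than half of $E$.

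To bound the measure of the fragile sets, consider the following sampler. It sets the variables outside $E$ to 0 and visits the others in uniformly random order. A variable is *forced* to 0 if the value 1 would falsify a clause whose other variables have all been set. Otherwise it receives the value 1 with probability $p$. For a given order, a set $X\subseteq E$ in the region is produced with probability $\mu(X)(1-p)^{-\phi}$, where $\phi$ is the number of variables forced along the way to $X$.

For each $z\in C_{\rho,X}\cap E$, some clause is satisfied by $X$ and falsified by $X\cup\{z\}$. With probability at least $1/m$, the variable $z$ comes last in that clause and is forced. So for fragile $X$ the mean of $\phi$ is at least $|E|/(2m)$. By convexity, the sampler produces $X$ with probability at least
$$\mu(X)(1-p)^{-|E|/(2m)}\ \ge\ \mu(X)\,e^{h+2}.$$
The fragile sets thus have measure at most $e^{-h-2}$. Summed over all records, this is less than $1/2$. Also, $|X|>2t$ has probability at most $1/2$. Hence some $X\subseteq E$ of size at most $2t$ is fragile for no record. Being negative, it lies in some region, and the claim follows.

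Applying the claim $n+1$ times, each time to the nonmembers that remain, we obtain sets $C_{\rho,X}$ whose intersection is $A^{=n}$. The learner guesses $n+1$ pairs $(\rho,X)$, checks the records, and builds a circuit for the intersection. Whatever was guessed, this circuit accepts all of $A^{=n}$. The assertion that it accepts nothing else is in $\mathrm{coNP}^A\subseteq\Sigma_2^A\subseteq\mathrm{NP}^{A\oplus SAT}$, so the learner can verify it. The complement is treated in the same way. □

## 4. Hiding a set from quantified queries

In this section we encode bits by words inside and outside a hard set $A$, in such a way that short queries to $K_j^X$ are usually determined by few of the bits. Hardness enters only through the next lemma. Its proof is the minimax argument familiar from hard-core distributions [10].

**Lemma 8.** *Let $A\notin\Sigma_j/\mathrm{poly}$ and let $\sigma$ be a polynomial. For infinitely many $n$ there are distributions $D_1$ on $A^{=n}$ and $D_0$ on $\{0,1\}^n\setminus A$ such that every $\Sigma_j$-circuit $C$ of size at most $\sigma(n)$ satisfies*
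$$\Pr_{z\sim D_1}[C(z)=1]\le\Pr_{z\sim D_0}[C(z)=1]+1/\sigma(n).$$

*Proof.* Suppose that there is no such pair at length $n$, and that $A^{=n}$ is neither empty nor full. By the minimax theorem there is a distribution on $\Sigma_j$-circuits of size at most $\sigma(n)$ with
$$\Pr_C[C(z)=1]-\Pr_C[C(z')=1]>1/\sigma(n)$$
for all $z\in A^{=n}$ and $z'\in\{0,1\}^n\setminus A$. By the Chernoff bound, some list of $O(n\sigma(n)^2)$ circuits and some threshold $\theta$ have the property that $z\in A$ if and only if at least $\theta$ circuits in the list accept $z$. Guessing which circuits accept, and merging their quantifier blocks, gives a $\Sigma_j$-circuit of polynomial size for $A^{=n}$. This cannot happen at all large lengths where $A$ is nontrivial. □

We use the lemma through a hybrid argument. Suppose that a $\Sigma_j$-circuit of size at most $\sigma(n)$ takes several independent words as input. Changing the distribution of $t$ of them from $D_0$ to $D_1$ *increases* the acceptance probability by at most $t/\sigma(n)$. There is no bound on a decrease.

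The second ingredient is a switching lemma for variables $s_{i,l}$ with values in $\{0,1,2\}$, arranged in $M$ rows and $L$ columns. A term of width $w$ prescribes the values of at most $w$ variables.

**Lemma 9.** *Let $F$ be a disjunction of terms of width $w$, let $1\le r\le M$, and let $L=3M^2w$. Independently for each row $i$, choose uniformly a column $l_i$, values in $\{0,1\}$ for the other columns, and a pair*
$$(s_{i,l_i},a_i)\in\{(0,1),(1,0),(2,0),(2,1)\}.$$
*For a set $B$ of rows, let $s^B$ be $s$ with $s_{i,l_i}$ replaced by $a_i$ for all $i\in B$. The probability that $F(s)=0$ and there are $rw$ pairwise disjoint sets $B$ with $F(s^B)=1$ is at most $2^{1-r}$.*

We postpone its proof to the appendix. Observe that the replacement $a_i$ is never 2. In the application, the value 2 stands for a word of $A$. Thus Lemma 9 handles the removal of such words, and their insertion will be handled by Lemma 8.

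A *table* $T$ is an array of $n$-bit words with $M$ rows and $N$ columns. A *layout* specifies, for each $n$, a set of words called the header and, outside it, a distinct address word for each bit of the table. These words have total length polynomial in $n$. The oracle $X(T)$ consists of the header and the addresses of the bits equal to 1. We write $f_q(T)$ for the truth value of $q\in K_j^{X(T)}$.

**Theorem 10.** *Let $j\ge1$ and $A\notin\Sigma_j/\mathrm{poly}$. Let $m\ge n$ and $M\ge m^2$ be polynomially bounded functions of $n$. There is a polynomially bounded $N$ such that, for every layout and for infinitely many $n$, there are tables $T_b$, indexed by $b\in\{0,1\}^M$, with these properties:*

i/ *Row $i$ of $T_b$ contains a word of $A$ if and only if $b_i=1$.*

ii/ *For at least $9/10$ of the points $b$, each of the functions $F_q:b'\mapsto f_q(T_{b'})$ with $|q|\le m$ has a certificate of size at most $m^{16}$ at $b$.*

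*Proof.* With $c$ as in Theorem 5a, put
$$r=m^2,\qquad w=r^3,\qquad L=3M^2w,\qquad p=(cr)^{-(j+1)},\qquad N=\lceil 2L/p^2\rceil .$$
Steps 1 and 3 each describe a $\Sigma_j$-circuit. Their sizes are bounded by a polynomial that depends only on these parameters and on the layout. Let $\sigma\ge nML$ be such a polynomial, and take a large $n$ with distributions $D_0,D_1$ as in Lemma 8. Throughout, $q$ ranges over the fewer than $2^{m+1}$ queries of length at most $m$.

*Step 1: removing all quantifiers of a query but the first.* Give each cell $e$ of the table a *menu* of three words $z_{e,0},z_{e,1},z_{e,2}$. A *state* in $\{0,1,2\}$ selects the word that the cell holds. Represent the state by two bits, reading 00 as 0, 01 as 1, and both 10 and 11 as 2. For the moment, draw all menu words independently from $D_0$.

Write $f_q=\bigvee_v g_{q,v}$, where $g_{q,v}$ is the $\Pi_{j-1}$ sentence obtained by fixing the first quantified block to $v$. Fix the menus. Once all quantified bits are fixed, the sentence is evaluated by reading at most $2m$ state bits. So $g_{q,v}$, as a function of the state bits, has a circuit of depth $j+1$ and size $2^{O(m)}$.

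Apply a $p$-restriction to the state bits, independently of the menus. By Theorem 5a, all the $g_{q,v}$ get decision trees of depth at most $r$, except with probability $2^{O(m)-r}$. By the Chernoff bound, every row has at least $L$ cells with both bits free, except with probability at most $Me^{-L/4}$. Call the first $L$ such cells of each row *open*, and set the free bits of all other cells to 0.

By averaging, we can fix the restriction and the menus of the other cells so that every row has $L$ open cells and the depth bound fails with probability $o(1)$ over the open menus. Each cell that is not open now holds a fixed word outside $A$.

Consider the event that some $g_{q,v}$ has block sensitivity greater than $r$, as a function of the open state bits. It has probability $o(1)$. It is also recognized, from the open menus, by a $\Sigma_j$-circuit of polynomial size. The circuit guesses $q$, $v$, an input, its value, and $r+1$ disjoint blocks. It then verifies $r+2$ assertions about explicit tables, each of which is $\Pi_{j-1}$ or $\Sigma_{j-1}$.

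**From now on, draw $z_{e,2}$ from $D_1$ for every open cell $e$.** The probability of the event grows by at most $ML/\sigma\le1/n$. By Theorem 5b, with probability $1-o(1)$ all the $g_{q,v}$ have decision trees of depth at most $w$. In that case:

$(*)$ Every $f_q$, as a function of the states of the open cells, is a disjunction of terms of width $w$.

*Step 2: defining the tables.* Independently of the menus, choose a uniform state $x_e\in\{0,1\}$ for each open cell $e$, and a uniform open cell $e_i$ in each row $i$. For $b\in\{0,1\}^M$, let $T_b$ be the table in which $e_i$ has state 2 whenever $b_i=1$, and every other open cell $e$ has state $x_e$. Property i/ holds.

Now choose $b$ uniformly, and write $T=T_b$. Define two vectors $Y,Y'$ of replacement words as follows, where $e=e_i$:

| | word of $T$ at $e$ | $Y_i$ | $Y'_i$ |
|---|---|---|---|
| $b_i=0$ | $z_{e,x_e}$ | $z_{e,2}$ | $z_{e,1-x_e}$ |
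| $b_i=1$ | $z_{e,2}$ | $z_{e,x_e}$ | $z_{e,x_e}$ |

For any vector $y$ of $M$ words, let $T[B,y]$ be $T$ with $y_i$ written into $e_i$ for all $i\in B$. When $f_q(T)=0$, let $\kappa_q(y)$ be the largest number of pairwise disjoint sets $B$ with $f_q(T[B,y])=1$.

The table $T[B,Y]$ is $T_{b'}$, where $b'$ is $b$ with the block $B$ flipped. So $\kappa_q(Y)$ is the largest number of disjoint sensitive blocks of $F_q$ at $b$, which we want to bound.

We first bound $\kappa_q(Y')$. The states of $T$, together with the states that select the words $Y'_i$, have exactly the distribution in Lemma 9, and they are independent of the menus. By $(*)$ and a union bound,
$$\Pr\big[\exists q:\ f_q(T)=0\text{ and }\kappa_q(Y')\ge rw\big]\le o(1)+2^{m+1}2^{1-r}=o(1).\tag{2}$$

*Step 3: passing from $Y'$ to $Y$.* Condition on $H=(x,(e_i)_i,b,T)$. This determines every value $f_q(T)$, but it reveals only one word of each open menu, and $Y_i,Y'_i$ come from other entries. Hence, given $H$, the coordinates of $Y'$ are independent with distribution $D_0$. The coordinates of $Y$ are also independent, with $Y_i\sim D_1$ if $b_i=0$ and $Y_i\sim D_0$ if $b_i=1$.

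By (2) and Markov's inequality, with probability $1-o(1)$ the value of $H$ is such that
$$\Pr[\kappa_q(Y')\ge rw\mid H]\le1/4\quad\text{for every $q$ with }f_q(T)=0.$$
Fix such an $H$ and such a $q$. The property $\kappa_q(y)\ge rw$ is recognized by a $\Sigma_j$-circuit of polynomial size, with $H$ and $q$ built in: it guesses the sets $B$ and verifies the $rw$ sentences. The hybrid argument gives
$$\Pr[\kappa_q(Y)\ge rw\mid H]\le 1/4+M/\sigma\le1/2.$$

The value $f_q(T[B,y])$ depends only on the coordinates of $y$ in $B$. Therefore, for every $t\geq1$,
$$\{\kappa_q\ge(t+1)rw\}\subseteq\{\kappa_q\ge trw\}\ \square\ \{\kappa_q\ge rw\}.$$
Theorem 5c and induction give $\Pr[\kappa_q(Y)\ge r^2w\mid H]\le2^{-r}$. This is small enough for a union bound over $q$. So, with probability $1-o(1)$, property $(*)$ holds and every $F_q$ that is 0 at $b$ has fewer than $r^2w$ disjoint sensitive blocks at $b$.

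*Step 4: certificates.* Assume that this event occurs. By $(*)$, each $F_q$ is a boolean DNF of width $w$. If $F_q(b)=1$, a satisfied term gives a certificate of size at most $w$.

If $F_q(b)=0$, every sensitive block contains one of size at most $w$, namely its intersection with the variables of a term that becomes true. Take a maximal disjoint family of sensitive blocks of size at most $w$. Its union meets every sensitive block, so it is a certificate. Its size is at most $r^2w^2=m^{16}$.

The family of tables depends only on the menus, on $x$, and on the cells $e_i$, all of which are independent of $b$. By averaging, some family satisfies ii/. □

## 5. Lowness at an arbitrary level

We now use these tables as inputs to a formula that needs all its alternations. Theorem 10 makes the oracle $K_j^X$ useless for evaluating it, and the simulating machine is left one quantifier short.

**Lemma 11.** *Let $j\geq1$, let $A\notin\Sigma_j/\mathrm{poly}$, and let $k\ge3$ be odd. There is a $\Sigma_k$-test $U$ with the following property. For every $\Sigma_{k-1}$ machine $V$ and for infinitely many $n$, there is a set $X$ of $n^{O(1)}$ words, all of length at least $n$, such that*
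$$V^{A\oplus K_j^X}(0^n)\ne U^{A\oplus X}(0^n).$$
*The exponent may depend on $V$.*

*Proof.* On input $0^n$, the test reads $n$-bit numbers $t_1,\dots,t_{k+1},N$ from fixed positions of $X$, which hold the header. It regards other positions of $X$ as the bits of a table $T$. Rows are named by tuples $(i_1,\dots,i_{k+1})$ of $n$-bit numbers and columns by $n$-bit numbers. We use any polynomial-time addressing by words of length at least $n$. The test accepts if
$$\exists i_1<t_1\ \forall i_2<t_2\cdots\exists i_k<t_k\bigwedge_{i_{k+1}<\min(t_{k+1},n)}\exists l<N\ \big[T(i_1,\dots,i_{k+1};l)\in A\big].$$
The conjunction has at most $n$ members, so their columns $l$ can be guessed together with $i_k$. Thus $U$ is a $\Sigma_k$-test. Its running time is a fixed polynomial in $n$, whatever the size of the table.

Given $V$, write its acceptance condition as
$$\exists u_1\forall u_2\cdots\forall u_{k-1}\ R^{A\oplus K_j^X}(0^n,u),$$
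where $R$ is deterministic and $u=(u_1,\dots,u_{k-1})$. Let the polynomial $m\ge n$ bound both $|u|$ and the running time of $R$. Let $M$ be the least available number of variables of $\mathrm{Sipser}_{k+1}$ with $M\ge m^{108k}$. It is polynomially bounded. Take $N$ from Theorem 10, and write $N$ and the fan-ins of $\mathrm{Sipser}_{k+1}$ in the header.

Consider a large $n$ for which Theorem 10 provides tables $T_b$. All the numbers fit in $n$ bits, and $t_{k+1}\le\log M\le n$. By property i/, the test accepts with $X=X(T_b)$ exactly when $\mathrm{Sipser}_{k+1}(b)=1$. Suppose that $V$ agrees with $U$ for all these oracles.

Let $R_u(b)$ be the output of $R$ on $(0^n,u)$ when $X=X(T_b)$. Call $b$ *good* if it satisfies property ii/. At a good $b$, take the union of the certificates for the at most $m$ queries that $R$ makes to $K_j^X$. This fixes the whole run, because the answer to any given query to $A$ does not depend on $b$. So $R_u$ has a certificate of size at most $m^{17}$ at $b$.

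Let $R'_u$ be the CNF that excludes every partial assignment of size at most $m^{17}$ forcing $R_u=0$. It agrees with $R_u$ at every good $b$. Replace $R_u$ by $R'_u$ in the acceptance condition, and merge its top AND with the last universal quantifier. The result is a circuit in $b$ of depth $k$ and size at most
$$2^{O(m)}(2M+1)^{m^{17}}\le2^{m^{18}}\le2^{M^{1/(6k)}}.$$
It agrees with $\mathrm{Sipser}_{k+1}$ on at least $9/10$ of the inputs, contrary to Theorem 5d. Hence $V$ and $U$ disagree for some $X(T_b)$. □

We can now prove the main theorem.

**Theorem 12.** *For every set $A$ and every $j\ge1$, these statements are equivalent:*

i/ $A\in\Sigma_j/\mathrm{poly}\cap\Pi_j/\mathrm{poly}$.

ii/ *For every $X$, $\ \Sigma_3^{A\oplus X}\subseteq\Sigma_2^{A\oplus K_j^X}$.*

iii/ *For a nonmeager class of oracles $X$ there is some $k$, possibly depending on $X$, with $\Sigma_k^{A\oplus X}\subseteq\Sigma_{k-1}^{A\oplus K_j^X}$.*

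*Proof.* The implication i/ ⟹ ii/ is the classical argument of guessing and checking advice [2, 11, 24]. To decide $\exists y_1\forall y_2\exists y_3\,R^{A\oplus X}$, guess $y_1$ together with $\Sigma_j$-circuits for $A$ and its complement at all relevant lengths. Universally choose $y_2$ and a word $z$, and check the circuits on $z$ with the oracles $A$ and $K_j^X$. The remaining condition is one query to $K_j^X$, which guesses $y_3$ and the answers of $A$ and verifies those answers with the circuits.

The implication ii/ ⟹ iii/ follows from Baire's theorem.

Assume iii/. A countable union of meager classes is meager, so a single $k$ works for a nonmeager class. By increasing $k$ we may take it odd and at least 3. If $A\notin\Sigma_j/\mathrm{poly}$, the test of Lemma 11 contradicts Lemma 2. Hence $A\in\Sigma_j/\mathrm{poly}$. The complement of $A$ also satisfies iii/, so $A\in\Pi_j/\mathrm{poly}$. □

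**Corollary 13.** *For every $k\ge3$, $\ REL_k=\mathrm{NP/poly}\cap\mathrm{coNP/poly}$. If $A$ is outside this class, then for a comeager class of oracles $X$ it belongs to no $EL_k^X$.*

For sets in the polynomial-time hierarchy we can remove $A$ from the right-hand side, and so obtain a statement about ordinary lowness.

**Corollary 14.** *Let $A\in\mathrm{PH}$ and $j\ge1$. Then $A\in\Sigma_j/\mathrm{poly}\cap\Pi_j/\mathrm{poly}$ if and only if there is a $k$ such that $\Sigma_k^{A\oplus X}\subseteq\Sigma_{k+j-1}^X$ for all $X$. For $A\in\mathrm{NP}$, these statements are equivalent:*

i/ $A\in\mathrm{coNP/poly}$.

ii/ *For every $X$, $\ \Sigma_3^{A\oplus X}=\Sigma_3^X$.*

iii/ *For every $X$ there is a $k$ with $\Sigma_k^{A\oplus X}=\Sigma_k^X$.*

*Proof.* Suppose that the inclusion holds. It persists when $k$ increases, so assume $k\ge2$. Then $\Sigma_{k+j-1}^X=\Sigma_{k-1}^{K_j^X}$, and Theorem 12 applies.

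Conversely, since $A\in\mathrm{PH}$, the correctness of given $\Sigma_j$-circuits for $A$ and its complement is a $\Pi_e$ predicate for some $e$. Take an odd $k>e$. Guess the circuits, check their correctness, and substitute them under the last quantifier, which is existential. This is a $\Sigma_{k+j-1}^X$ computation.

For $A\in\mathrm{NP}$, the oracle $A\oplus SAT^X$ is polynomial-time equivalent to $SAT^X$. So the three statements are equivalent by Theorem 12 with $j=1$. □

In particular, the nonuniform inclusion $\mathrm{NP}\subseteq\mathrm{coNP/poly}$ is equivalent to the statement that $\Sigma_3^{SAT\oplus X}=\Sigma_3^X$ for all $X$.

The oracles needed to distinguish robust lowness from plain extended lowness are only slightly denser than sparse sets, and this cannot be improved.

**Proposition 15.** *If $A\in EL_k$, then $A\in EL_k^X$ for every sparse $X$. On the other hand, let $A\notin\mathrm{NP/poly}\cap\mathrm{coNP/poly}$, and let $h:\mathbb N\to\mathbb N$ be nondecreasing and eventually larger than every polynomial. Then there is an $X$, with at most $h(n)$ words up to each length $n$, such that $A$ belongs to no $EL_k^X$.*

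*Proof.* With oracle $SAT^X$, a sparse $X$ can be listed up to any polynomial length in polynomial time. A $\Sigma_k^{A\oplus X}$ question then becomes a $\Sigma_k^A$ question about the list. This proves the first assertion.

For the second, we may assume $A\notin\mathrm{NP/poly}$, by complementing if necessary. Treat the pairs $(k,V)$, with $k\geq3$ odd, one at a time. Build into $V$ the finite part of $X$ already fixed, as in Lemma 2. Lemma 11 then gives arbitrarily large $n$ at which adding polynomially many words, all of length at least $n$, makes $V$ disagree with $U$. Take $n$ beyond the fixed part and so large that the total number of words is at most $h(n)$. Then fix $X$ up to a length beyond the added words and everything that the two computations inspect. □

## 6. Polylogarithmic complexity

Theorems 4 and 6 give Full-P/log $\subseteq REL_1$. Advice of length $O(\log^2n)$, the next bound considered in [3], already reaches each of the other two levels. The proof is a direct diagonalization, similar to the one for sparse sets in [1].

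**Theorem 16.** *The class* Full-P/$O(\log^2n)$ *contains a set in $REL_2\setminus REL_1$ and a set in $REL_3\setminus REL_2$. Consequently,*
$$REL_1\subsetneq REL_2\subsetneq REL_3=REL_4=\cdots.$$

*Proof.* Put $n_1=32$ and $n_{i+1}=2^{n_i}$. A *candidate* of length $n=n_i$ is a word whose bits after the first $\log^2n$ are all zero. There are $n^{\log n}$ of them. Our sets contain at most one candidate of each length $n_i$, and no other words. Listing the initial bits of these words shows that the sets are in Full-P/$O(\log^2n)$, and hence in $REL_3$.

List the clocked machines so that each appears infinitely often. At stage $i$, let $n=n_i$. If the clock of the $i$-th machine on $0^n$ is at least $n^{\log n}-1$, add any candidate. Otherwise, run it on $0^n$ with the set constructed so far, which is empty at length $n$. Later stages cannot affect this run.

For the first set the machines are deterministic. At least two candidates are not queried, and the output can be a correct presentation for at most one of the resulting singletons. Add an unqueried candidate for which it is wrong. The set is not learnable. It is teachable, since its only word of length $n_i$ can be guessed and checked.

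For the second set the machines are nondeterministic. If no accepting path outputs a presentation of the empty set, add nothing. Otherwise, add a candidate that one such path does not query. In both cases the machine fails, so the set is not teachable.

Theorems 6 and 7 and Corollary 13 complete the proof. □

## 7. Appendix

It remains to prove Lemma 9. We adapt Razborov's encoding proof [17] of Håstad's switching lemma.

A *live row* is described by its column $l_i$, the values in its other columns, and its pair $(s_{i,l_i},a_i)$. We call $s_{i,l_i}$ its *live variable*. There are $L\cdot2^{L-1}\cdot4=2L\cdot2^L$ live rows, so the experiment has $\Omega=(2L\cdot2^L)^M$ equally likely outcomes.

To *freeze* a row is to give its live variable the value $a_i$ and to forget both $l_i$ and the pair. Since $a_i\ne2$, a frozen row is a vector in $\{0,1\}^L$. Hence the number of arrays with $d$ frozen rows and $M-d$ live rows is
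$$\binom Md(2L)^{-d}\,\Omega\le\Big(\frac M{2L}\Big)^d\Omega.\tag{3}$$

Order the terms of $F$. Given an outcome with $F(s)=0$, put $S_0=\emptyset$ and perform the following rounds for $t=1,2,\dots$

1. Let $\tau_t$ be the first term satisfied by $s^B$ for some $B$ disjoint from $S_{t-1}$. If there is none, stop.
2. Let $I_t$ be the set of rows outside $S_{t-1}$ whose live variable occurs in $\tau_t$. Let $J_t\subseteq I_t$ consist of those for which $\tau_t$ prescribes the value $a_i$.
3. Put $S_t=S_{t-1}\cup I_t$.

We have $|I_t|\le w$, and $J_t\ne\emptyset$ because $F(s)=0$. Apart from the live variables of the rows in $J_t$, the term $\tau_t$ agrees with $s$.

Suppose that the process stops before completing $r$ rounds. The last set $S_t$ has fewer than $rw$ rows and meets every $B$ with $F(s^B)=1$. So there cannot be $rw$ disjoint such sets. It is therefore enough to count the outcomes that complete $r$ rounds.

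Encode such an outcome by freezing the rows in $J=J_1\cup\dots\cup J_r$. Their number $d$ is at least $r$. For each frozen row, record also the round $t$ with $i\in J_t$, the position of its live variable in $\tau_t$, and the original value of that variable. This takes at most $3rw\le3Mw$ possibilities per frozen row.

We show that the encoding is injective. Suppose that the decoder knows $S_{t-1}$ and the original description of its rows. It considers all assignments in which

- the rows in $S_{t-1}$ have their values from $s$,
- the other frozen rows have their frozen values, and
- each remaining row takes either of its two possible forms.

Each of these assignments is $s^B$ for some $B$ disjoint from $S_{t-1}$, so none satisfies a term earlier than $\tau_t$. One of them is given by $B=J_t\cup\dots\cup J_r$. It satisfies $\tau_t$, because the rows in $J_{t+1}\cup\dots\cup J_r$ lie outside $S_t$, and so their live variables do not occur in $\tau_t$. Thus the decoder finds $\tau_t$ as the first term satisfied by one of these assignments.

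The recorded data now identify $J_t$ and restore its rows, since $a_i$ is the frozen value of the live variable. The rows in $I_t\setminus J_t$ were never frozen. They are exactly the live rows outside $S_{t-1}$ whose live variable occurs in $\tau_t$. So the decoder knows $S_t$ and the original description of its rows. After $r$ rounds it has recovered the whole outcome.

By (3) and the choice $L=3M^2w$, the required probability is at most
$$\sum_{d\ge r}\Big(\frac M{2L}\Big)^d(3Mw)^d=\sum_{d\ge r}2^{-d}=2^{1-r}.\qquad\square$$

## References

1. E. Allender, L. Hemachandra: "Lower bounds for the low hierarchy". *Journal of the ACM* **39** 1992.
2. J. L. Balcázar, R. Book, U. Schöning: "Sparse sets, lowness and highness". *SIAM Journal on Computing* **15** 1986.
3. J. L. Balcázar, H. Buhrman, M. Hermo: "Learnability of Kolmogorov-easy circuit expressions via queries". In: *European Conference on Computational Learning Theory* 1995.
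4. R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf: "Quantum lower bounds by polynomials". *Journal of the ACM* **48** 2001.
5. M. Blum, R. Impagliazzo: "Generic oracles and oracle classes". In: *Foundations of Computer Science* 1987.
6. A. Drucker: "New limits to classical and quantum instance compression". *SIAM Journal on Computing* **44** 2015.
7. L. Fortnow, R. Santhanam: "Infeasibility of instance compression and succinct PCPs for NP". *Journal of Computer and System Sciences* **77** 2011.
8. J. Håstad: "Almost optimal lower bounds for small depth circuits". In: *Symposium on Theory of Computing* 1986.
9. S. Hirahara: "Identifying an honest $\mathrm{EXP}^{\mathrm{NP}}$ oracle among many". In: *Computational Complexity Conference* 2015.
10. R. Impagliazzo: "Hard-core distributions for somewhat hard problems". In: *Foundations of Computer Science* 1995.
11. R. Karp, R. Lipton: "Some connections between nonuniform and uniform complexity classes". In: *Symposium on Theory of Computing* 1980.
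12. K. Ko, U. Schöning: "On circuit-size complexity and the low hierarchy in NP". *SIAM Journal on Computing* **14** 1985.
13. J. Köbler: "Locating P/poly optimally in the extended low hierarchy". *Theoretical Computer Science* **134** 1994.
14. N. Linial, Y. Mansour, N. Nisan: "Constant depth circuits, Fourier transform, and learnability". *Journal of the ACM* **40** 1993.
15. R. Paturi, P. Pudlák, F. Zane: "Satisfiability coding lemma". *Chicago Journal of Theoretical Computer Science* 1999.
16. D. Posner, R. Robinson: "Degrees joining to $0'$". *Journal of Symbolic Logic* **46** 1981.
17. A. Razborov: "Bounded arithmetic and lower bounds in Boolean complexity". In: *Feasible Mathematics II*, Birkhäuser 1995.
18. D. Reimer: "Proof of the van den Berg–Kesten conjecture". *Combinatorics, Probability and Computing* **9** 2000.
19. B. Rossman, R. Servedio, L.-Y. Tan: "An average-case depth hierarchy theorem for Boolean circuits". In: *Foundations of Computer Science* 2015. arXiv:1504.03398, Theorem 1 and Section 6.
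20. U. Schöning: "A low and a high hierarchy within NP". *Journal of Computer and System Sciences* **27** 1983.
21. U. Schöning: "Graph isomorphism is in the low hierarchy". *Journal of Computer and System Sciences* **37** 1988.
22. M.-J. Sheu, T. Long: "The extended low hierarchy is an infinite hierarchy". *SIAM Journal on Computing* **23** 1994.
23. R. Shore, T. Slaman: "Defining the Turing jump". *Mathematical Research Letters* **6** 1999.
24. C. Yap: "Some consequences of non-uniform conditions on uniform classes". *Theoretical Computer Science* **26** 1983.
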